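\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{claim}{Claim}

\newcommand{\size}{\mathsf{size}}
\newcommand{\ent}{\mathsf{ent}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\cor}{\mathsf{cor}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hh}{\mathbf{H}}
\newcommand{\Ii}{\mathbf{I}}

\begin{document}

\title{On Compiling Unions of Structured CNFs:\\ Sharp Length Thresholds for Branching Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A union of $d$ variable convex CNFs on $n$ variables can be evaluated by running $d$ OBDDs of polynomial size in succession, at a cost of $dn$ reads. For every fixed $d\geq 2$, we determine how much of this cost an arbitrary branching program of subexponential size can save in the worst case. Up to lower order terms, a deterministic program saves nothing and a nondeterministic program saves exactly one half. First, we show that every \emph{syntactic} read-$d$ program can be converted, with polynomial overhead, into a nondeterministic program of length $dn/2$, and also into a nondeterministic \emph{semantic} read-$\lceil d/2\rceil$ program. Second, for every fixed $\varepsilon>0$, we construct unions $F$ of $d$ variable convex CNFs, of bounded degree, that require size $2^{\Omega(\size(F))}$ both for deterministic programs of length $(d-\varepsilon)n$ and for nondeterministic programs of length $(d/2-\varepsilon)n$. It follows that the deterministic and the nondeterministic semantic read-$k$ hierarchies over the Boolean domain have an exponential gap at every constant level.
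\end{abstract}

\section{Introduction}

\noindent\textit{Motivation.}
Bova and Slivovsky~\cite{BS14} proved that \emph{variable convex} CNFs have ordered binary decision diagrams (OBDDs) of polynomial size, and that certain CNFs $F$ of \emph{bounded degree}, built from expander graphs, require OBDDs of size $2^{\Omega(\size(F))}$. Their hard formulas are assembled from very easy parts. The clauses are the edges of a graph of bounded degree, so the formula is a union of a constant number of matchings, and a matching is variable convex.

In general, a union of $d$ variable convex CNFs on $n$ variables has a small branching program that runs $d$ OBDDs one after another. The expander bound says that these $d$ passes over the input cannot always be merged into one ordered pass. It leaves open whether they can be merged into $d-1$ passes, or into a few adaptive ones, or with the help of nondeterminism. We ask for the exact amount of reading that a small representation must perform.

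Reading can be limited in three standard ways. A \emph{syntactic read-$k$} program tests each variable at most $k$ times on every path. A \emph{semantic read-$k$} program obeys this bound only on paths that some input can follow. A program of \emph{length} $kn$ is limited only in the total number of tests in a computation; length corresponds to time, and the logarithm of size to space. Much more is known about the first restriction than about the other two.
\begin{itemize}
\item For syntactic programs there are exponential lower bounds~\cite{BRS93}, including bounds for small monotone CNFs~\cite{LR16}. Thathachar~\cite{T98} proved that $k+1$ reads are exponentially more powerful than $k$ reads; see~\cite{BSSW98} for programs that make ordered passes. These results do not transfer to semantic programs, which can be exponentially smaller~\cite{BJS01}.
\item For deterministic programs of arbitrary linear length, exponential lower bounds are due to Ajtai~\cite{A05} and to Beame, Saks, Sun, and Vee~\cite{BSSV03}. The corresponding nondeterministic bounds of~\cite{BJS01,J09} need variables over a large domain. For nondeterministic semantic read-once programs, Cook, Edmonds, Medabalimi, and Pitassi~\cite{CEMP16} reached domain size three, and the Boolean case was settled recently~\cite{RO26,P26}. A further recent preprint announces constant-factor hierarchies for budgets of repeated reads in nondeterministic logarithmic space~\cite{RB27}.
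\end{itemize}
To locate a threshold, one needs a lower bound that holds all the way up to the length of a small program for the same function. We are not aware of earlier results that do this at every linear length, or that separate all consecutive levels of either semantic hierarchy.

\medskip\noindent\textit{Contribution.}
We find the thresholds for every fixed $d\geq2$; they are listed in Table~\ref{tab:thresholds}. On the positive side, nondeterminism always saves half of the reads of a syntactic program.

\begin{table}[t]
\centering
\begin{tabular}{l|cc}
 & length & semantic reads per variable\\ \hline
deterministic & $dn$ & $d$\\
nondeterministic & $dn/2$ & $\lceil d/2\rceil$
\end{tabular}
\caption{Thresholds for unions of $d$ variable convex CNFs on $n$ variables, for fixed $d\geq2$. Polynomial size is attainable at each entry. With $\varepsilon n$ less length (for any fixed $\varepsilon>0$), or with one read less, some class of such unions of bounded degree requires size $2^{\Omega(\size(F))}$.}
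\label{tab:thresholds}
\end{table}

\medskip\noindent\textbf{Result 1.}
For fixed $d\geq2$, every syntactic read-$d$ program on $n$ variables can be converted, with polynomial overhead, into a nondeterministic program of length $dn/2$, and also into a nondeterministic semantic read-$\lceil d/2\rceil$ program (Theorem~\ref{thm:halving}).

\medskip
The main work goes into showing that nothing more can be saved.

\medskip\noindent\textbf{Result 2.}
For fixed $d\geq 2$ and $\varepsilon>0$, there is an infinite class of CNFs of bounded degree, each a union of $d$ variable convex CNFs, with the following property. If $F$ is in the class and has $n$ variables, then deterministic programs of length $(d-\varepsilon)n$ and nondeterministic programs of length $(d/2-\varepsilon)n$ for $F$ have size $2^{\Omega(\size(F))}$ (Theorem~\ref{thm:main}).

\medskip
The degree bound and the constant in the exponent depend on $d$ and $\varepsilon$. The two results have the following consequences for every constant $k\geq1$ (Corollaries~\ref{cor:reads} and~\ref{cor:length}).
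\begin{itemize}
\item Semantic read-$(k+1)$ programs can be exponentially smaller than semantic read-$k$ programs. This holds within the deterministic model and within the nondeterministic model.
\item Nondeterministic semantic read-$k$ programs polynomially simulate syntactic read-$2k$ programs, but not syntactic read-$(2k+1)$ programs, even deterministic ones.
\item In either model, for all reals $1\leq\mu<\lambda$, programs of length $\lambda n$ can be exponentially smaller than programs of length $\mu n$.
\end{itemize}

The formulas in Result~2 partition their main variables into blocks in $d$ different ways, and place a hard constraint on each block. We cut computations into short segments, as in~\cite{BRS93,BJS01}, and call a segment \emph{heavy} for a block if it reads a noticeable part of it. By expansion, a read is rarely heavy for two of the $d$ blocks that contain its variable. It therefore suffices to show that, in most blocks, the heavy segments must read almost all variables in the deterministic case, and almost half of them in the nondeterministic case.

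This follows from a theorem on rectangles (Theorem~\ref{thm:rect}) which tolerates one DNF of relative width $1/2-\varepsilon$ alongside narrow DNFs of any linear total width. Its proof borrows several ideas. Choosing a random set of segments comes from~\cite{A05,BSSV03}, and rectangles with sides of very different dimensions appear in~\cite{CEMP16}. The stability of the first satisfied term of a DNF under random restrictions is exploited by Lovett, Wu, and Zhang~\cite{LWZ20}. Reducing correlations by revealing random coordinates is the pinning method of~\cite{M08,RT12}; see also~\cite{Au20}. Apart from standard facts on entropy and expanders, the lower bound is proved from scratch.

\medskip\noindent\textit{Organization.}
Section~\ref{sect:prel} fixes terminology. Section~\ref{sect:positive} contains the upper bounds. Section~\ref{sect:negative} proves the rectangle theorem, the lower bounds, and the hierarchies. Section~\ref{sect:conclusion} lists what remains open.

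\section{Preliminaries}\label{sect:prel}

We write $[r]=\{1,\dots,r\}$, and $\log$ denotes the binary logarithm. For an assignment $x$ and a set $A$ of variables, $x_A$ and $x_{-A}$ are the restrictions of $x$ to $A$ and to its complement.

A CNF $F$ is a set of clauses, so a union of CNFs computes their conjunction. The total number of occurrences of literals in $F$ is $\size(F)$. A class of CNFs has \emph{bounded degree} if some constant bounds both the number of variables in a clause and the number of clauses containing a variable. A CNF is \emph{variable convex} if its variables can be ordered so that the variables of each clause are consecutive. A \emph{term} is a consistent conjunction of literals, possibly empty, and a DNF is a disjunction of terms listed in a fixed order.

A \emph{(nondeterministic branching) program} $\Pi$ is a directed acyclic multigraph with a start node and an accepting sink, in which each edge is either unlabelled or labelled by a literal. A labelled edge \emph{reads} the variable of its literal. An \emph{accepting path for $x$} is a path from the start node to the accepting sink all of whose labels are true under $x$, and $\Pi$ \emph{accepts} $x$ if such a path exists. The \emph{size} $|\Pi|$ is the number of nodes. The program is \emph{deterministic} if every node other than a sink has exactly two outgoing edges, labelled by the two literals of one variable. An \emph{OBDD} is a deterministic program whose paths all read variables in strictly increasing order, for some fixed ordering.

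A program is \emph{syntactic read-$k$} if every path from the start node to the accepting sink reads each variable at most $k$ times. It is \emph{semantic read-$k$} if this holds for every path that is accepting for some input. It has \emph{length} $\ell$ if every accepted input has an accepting path with at most $\ell$ labelled edges. Thus a semantic read-$k$ program on $n$ variables has length $kn$.

A \emph{rectangle} in $\{0,1\}^S$ is a set $U\times V$ with $U\subseteq\{0,1\}^{S'}$ and $V\subseteq\{0,1\}^{S\setminus S'}$, for some $S'\subseteq S$. The sets $U$ and $V$ are its \emph{sides}.

We write $\Hh$ for Shannon entropy, $\Ii$ for mutual information, and $h$ for the binary entropy function, and we put $\psi(p)=2\min\{p,1-p\}$. Both $h$ and $\psi$ are concave, and
\begin{equation}\label{eq:hpsi}
h(p)\leq 2\sqrt{p(1-p)}\leq\sqrt{2\psi(p)}.
\end{equation}
We use two further standard facts, along with their conditional versions. If $Q_1,\dots,Q_m$ are obtained by passing $X_1,\dots,X_m$ through independent channels, then $\Ii(X;Q)\leq\sum_i\Ii(X_i;Q_i)$. If $Y$ has conditional distribution $p(\cdot\mid X)$ and $q$ is any distribution, then $\Ii(X;Y)\leq\Ex\log\big(p(Y\mid X)/q(Y)\big)$.

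\section{Compilability at the Threshold}\label{sect:positive}

This section proves the upper bounds in Table~\ref{tab:thresholds}. The simulation generalizes the known semantic read-once program for permutation matrices, which tests the ones row by row and the zeros column by column (see~\cite{J12}).

\begin{theorem}\label{thm:halving}
Fix $d\geq2$, and let $\Pi$ be a syntactic read-$d$ program on $n$ variables. The function of $\Pi$ is computed by a nondeterministic semantic read-$\lceil d/2\rceil$ program, and by a nondeterministic program of length $dn/2$, both of size polynomial in $|\Pi|$ and $n$.
\end{theorem}
\begin{proof}
We may assume that every node lies on a path from the start node to the accepting sink. Let $\nu(v,i)$ be the largest number of reads of $x_i$ on a path from the start node to $v$. A \emph{dummy test} is a pair of parallel edges labelled $x_i$ and $\neg x_i$. For each $i$, insert dummy tests into each edge $uv$ so that traversing it reads $x_i$ exactly $\nu(v,i)-\nu(u,i)$ times. Append further dummy tests at the end to bring each total to $d$. Now every complete path reads every variable exactly $d$ times. Moreover, each labelled edge has a \emph{rank} $l\in[d]$, such that it is the $l$th read of its variable on every complete path through it.

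Let $z\in\{0,\dots,n\}$, and let $b\in\{0,1\}^d$ contain both a zero and a one. Define $\Pi_{z,b}$ as follows. An edge of rank $l$ keeps its label if the label asserts that its variable equals $b_l$, and becomes unlabelled otherwise. The nodes are extended by $d$ counters, the $l$th of which counts the labelled edges of rank $l$ traversed so far. To accept, the $l$th counter must end at $z$ if $b_l=1$, and at $n-z$ if $b_l=0$. The counters multiply the size by at most $(n+1)^d$.

\begin{claim}
$\Pi_{z,b}$ accepts exactly the inputs that have $z$ ones and are accepted by $\Pi$.
\end{claim}
\begin{proof}[Proof of Claim]
Such inputs are accepted along their original paths. Conversely, take an accepting path of $\Pi_{z,b}$ for $x$. Since $b$ contains both values, the path certifies that $x$ has at least $z$ ones and at least $n-z$ zeros, so $x$ has exactly $z$ ones. Hence the labelled edges of rank $l$ on the path read \emph{all} variables with value $b_l$. Every erased label on the path is therefore true under $x$, and $\Pi$ accepts $x$.
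\end{proof}

Choose one vector $b$ for each $z$, and join the programs $\Pi_{z,b}$ in parallel. If $b$ always has $\lceil d/2\rceil$ ones, then an accepting path for $x$ reads $x_i$ only at the at most $\lceil d/2\rceil$ ranks $l$ with $b_l=x_i$. This gives the first program. For the second, take $b=(0,1,\dots,1)$ if $z\leq n/2$ and $b=(1,0,\dots,0)$ otherwise. An accepting path then has $n+(d-2)\min\{z,n-z\}\leq dn/2$ labelled edges.
\end{proof}

\begin{corollary}\label{cor:upper}
Fix $d\geq2$, and let $F$ be a union of $d$ variable convex CNFs, with $n$ variables. Then $F$ has programs of size polynomial in $\size(F)$ of each of the following kinds: deterministic syntactic read-$d$ (hence of length $dn$), nondeterministic semantic read-$\lceil d/2\rceil$, and nondeterministic of length $dn/2$.
\end{corollary}
\begin{proof}
Each variable convex CNF has an OBDD of size polynomial in its own size~\cite[Theorem~2]{BS14}. Identify the accepting sink of each of the first $d-1$ OBDDs with the start node of the next. This is the first program, and Theorem~\ref{thm:halving} gives the other two.
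\end{proof}

\section{Incompilability Below the Threshold}\label{sect:negative}

We first study how many variables of a random model remain free when satisfied terms are revealed (Section~\ref{sect:free}). From this we derive the rectangle theorem (Section~\ref{sect:rect}), apply it to formulas built on expanders (Section~\ref{sect:expander}), and deduce the hierarchies (Section~\ref{sect:hier}).

\subsection{Free Variables}\label{sect:free}

In this subsection and the next, there are $wN$ variables, partitioned into $N$ \emph{blocks} of size $w$. The \emph{block width} of a DNF is the largest number of variables that one of its terms has in one block.

Let $D_0,\dots,D_r$ be DNFs whose set $T$ of common models is nonempty, and let $X$ be uniform on $T$. For $x\in T$, let $\theta_j(x)$ be the first term of $D_j$ that is true under $x$, and let $R_j(x)$ be its set of variables. For $J\subseteq\{0,\dots,r\}$, put $\theta_J(x)=(\theta_j(x))_{j\in J}$ and $R_J(x)=\bigcup_{j\in J}R_j(x)$. The reason for taking the first term is the following property:
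\begin{equation}\label{eq:canonical}
\text{if $B\cap R_J(x)=\emptyset$, then $\theta_J(x)$ can be recovered from $J$, $B$, and $x_{-B}$.}
\end{equation}
Indeed, for $j\in J$, the term $\theta_j(x)$ is then the first term of $D_j$ that avoids $B$ and is true under $x_{-B}$.

For $1\leq m\leq w$, an \emph{$m$-sample} is a random set obtained by choosing $m$ variables uniformly from each block, independently for different blocks.

\begin{definition}[Freedom and Correlation]\label{def:free}
Let $W$ be a finitely valued random variable jointly distributed with $X$, and let $A$ be an $m$-sample independent of $(X,W)$. Put $Z=(W,A,X_{-A})$ and $p_i=\Pr[X_i=1\mid Z]$. Define
\[
\ent_W(m)=\frac{\Ex\sum_{i\in A}h(p_i)}{mN},\qquad
\free_W(m)=\frac{\Ex\sum_{i\in A}\psi(p_i)}{mN},\qquad
\cor_W(m)=\ent_W(m)-\frac{\Hh(X\mid Z)}{mN}.
\]
\end{definition}

Thus $\cor_W(m)$ measures how far the hidden bits are from being independent given $Z$. It can be made small by enlarging the sample, at no loss of freedom.

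\begin{lemma}\label{lem:scale}
The functions $\ent_W$ and $\free_W$ are nondecreasing. For every $\eta>0$ there is an integer $M=M(\eta)$ such that, whenever $Mm\leq w$, some $m'$ with $m\leq m'\leq Mm$ satisfies $\cor_W(m')\leq\eta$.
\end{lemma}
\begin{proof}
The two functions are the expectations of $h(p_i)$ and $\psi(p_i)$, where $i$ is a uniform variable and $A$ is an $m$-sample conditioned to contain $i$. Such samples can be coupled so that they increase with $m$. Hiding more variables replaces $p_i$ by a conditional expectation of it, so monotonicity follows from concavity.

Let $a=\lceil2/\eta\rceil$ and $M=a^a$. Since $\ent_W$ takes values in $[0,1]$, there is $m^-=a^jm$ with $0\leq j<a$ such that $m'=am^-$ satisfies $\ent_W(m')-\ent_W(m^-)\leq1/a$. For fixed sets $A^-\subseteq A$, the chain rule gives
\[
\Hh(X\mid W,X_{-A})\geq\sum_{i\in A\setminus A^-}\Hh\big(X_i\mid W,X_{-(A^-\cup\{i\})}\big).
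\]
Average this over an $m'$-sample $A$ and a uniform subset $A^-\subseteq A$ with $m^-$ variables in each block. Take $i$ uniform in $A\setminus A^-$, and remove from $A^-\cup\{i\}$ a uniform element of $A^-$ in the block of $i$. The result is an $m^-$-sample conditioned to contain $i$, and revealing the removed variable cannot increase the entropy of $X_i$. So the summands have average at least $\ent_W(m^-)$, and
\[
\cor_W(m')\leq\ent_W(m')-(1-1/a)\,\ent_W(m^-)\leq2/a\leq\eta.\qedhere
\]
\end{proof}

When the correlation is small, $X$ is almost uniform on a random subcube.

\begin{lemma}\label{lem:cube}
In the setting of Definition~\ref{def:free}, there is a random set $B\subseteq A$, generated from $(X,Z)$ and fresh randomness, such that $0<p_i<1$ for all $i\in B$, and
\[
\Ex|B|=mN\,\free_W(m),\qquad \Hh(X\mid Z,B,X_{-B})\geq\Ex|B|-mN\,\cor_W(m).
\]
\end{lemma}
\begin{proof}
Condition on a value of $Z$. Given $X$, put each $i\in A$ into $B$ independently, with probability $\psi(p_i)/(2p_i)$ if $X_i=1$, and $\psi(p_i)/(2(1-p_i))$ if $X_i=0$. Then $\Pr[i\in B]=\psi(p_i)$, and $X_i$ is a uniform bit conditioned on $i\in B$. Let $Q_i=*$ if $i\in B$, and $Q_i=X_i$ otherwise. The $Q_i$ are produced by independent channels, so
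\[
\Ii(X_A;Q)\leq\sum_{i\in A}\Ii(X_i;Q_i)=\sum_{i\in A}\big(h(p_i)-\psi(p_i)\big).
\]
Averaging over $Z$ gives $\Hh(X\mid Z,Q)\geq\Hh(X\mid Z)-mN\,\ent_W(m)+\Ex|B|$. Finally, $(Z,Q)$ carries the same information as $(Z,B,X_{-B})$.
\end{proof}

The next lemma is the source of the constant $1/2$. Terms that cover less than half of such a subcube can be revealed while a constant fraction of the freedom survives.

\begin{lemma}\label{lem:step}
Let $0<\varepsilon\leq1/4$, $\beta=\varepsilon^2/6$, and $c=\varepsilon^4/8$. Let $J\subseteq\{0,\dots,r\}$ be random, let $A$ be an $m$-sample independent of $(X,W,J)$, and let $B\subseteq A$ be random with $\varphi=\Ex|B|>0$. Let $Y=(W,J,A,B,X_{-B})$, and suppose that
\[
\Hh(X\mid Y)\geq(1-\beta)\varphi
\qquad\text{and}\qquad
\Ex|B\cap R_J(X)|\leq(1/2-\varepsilon)\varphi.
\]
Then $W'=(W,J,\theta_J(X))$ satisfies $mN\,\free_{W'}(m)\geq c\varphi$.
\end{lemma}
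\begin{proof}
Obtain $B'$ by keeping each element of $B\setminus R_J(X)$ independently with probability $2\varepsilon/(1+2\varepsilon)$. Given $(X,Y)$, an outcome $B'$ has probability $(2\varepsilon)^{|B'|}(1+2\varepsilon)^{-|B\setminus R_J(X)|}$. Compare this with the distribution $\varepsilon^{|B'|}(1+\varepsilon)^{-|B|}$ on subsets of $B$, which depends only on $Y$. We obtain
\[
\Ii(X;B'\mid Y)\leq\Ex|B'|-(1/2+\varepsilon)\varphi\log(1+2\varepsilon)+\varphi\log(1+\varepsilon).
\]
Let $Y'=(Y,B',X_{-B'})$. Passing from $(Y,B')$ to $Y'$ reveals $|B|-|B'|$ bits. Hence
\begin{align*}
\Hh(X\mid Y')&\geq\Hh(X\mid Y)-\Ii(X;B'\mid Y)-\varphi+\Ex|B'|\\
&\geq\big((1/2+\varepsilon)\log(1+2\varepsilon)-\log(1+\varepsilon)-\beta\big)\varphi
\;\geq\;\varepsilon^2\varphi/2.
\end{align*}
The last step uses $\ln(1+\varepsilon)\leq\varepsilon$, and $(1+z)\ln(1+z)\geq z+z^2/3$ for $z=2\varepsilon\in[0,1]$.

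Put $p_i'=\Pr[X_i=1\mid Y']$. By subadditivity of entropy, (\ref{eq:hpsi}), and the Cauchy--Schwarz inequality,
\[
\varepsilon^2\varphi/2\leq\Ex\sum_{i\in B}h(p_i')\leq\Big(2\varphi\cdot\Ex\sum_{i\in B}\psi(p_i')\Big)^{1/2}.
\]
Thus $\Ex\sum_{i\in A}\psi(p'_i)\geq c\varphi$. By~(\ref{eq:canonical}), $Y'$ determines $\theta_J(X)$, and so it determines $(W',A,X_{-A})$. The lemma follows from the concavity of $\psi$.
\end{proof}

\subsection{Large Rectangles}\label{sect:rect}

We now iterate Lemma~\ref{lem:step} until only a small fraction of the DNFs remain unrevealed. The variables that are still free provide one side of a rectangle. The unrevealed DNFs read so little that a much larger second side can be chosen to avoid them.

\begin{theorem}\label{thm:rect}
For all $0<\varepsilon\leq1/4$ and $k\geq1$ there are positive integers $r,w_0$ and a real $\gamma>0$ such that the following holds for all $w\geq w_0$ and $N\geq1$. Let $D_0$ be a DNF of block width at most $(1/2-\varepsilon)w$, and let $D_1,\dots,D_r$ be DNFs of block width at most $kw/r$. If their set $T$ of common models has size at least $2^{(1-\gamma)wN}$, then the projection of $T$ to some block contains a rectangle with both sides of size at least $2^{\gamma w}$.
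\end{theorem}
\begin{proof}
Take $\beta$ and $c$ from Lemma~\ref{lem:step}, and note that $\beta\leq1/96$. Put
\[
\kappa=\frac1{12\ln(k/c)}\leq\frac1{12},\qquad \tau_s=\frac{c}{4k}\,s^\kappa\quad(s=0,1,2,\dots).
\]
Choose an integer $u\geq1$ such that the numbers
\[
q=\exp(-\tau_u),\qquad\alpha=c^{u+1},\qquad K=4\lceil\log(12/\alpha)\rceil+8
\]
satisfy
\begin{equation}\label{eq:balance}
128\,kqK\leq1.
\end{equation}
This is possible because $K$ grows linearly in $u$, whereas $q$ decreases faster than any power of $u$. With $M=M(\alpha\beta)$ from Lemma~\ref{lem:scale}, set
\[
r=\Big\lceil\frac4{q\alpha}\Big\rceil,\qquad
\sigma=\frac1{2(K+1)M^{u+1}},\qquad
\gamma=\frac{\alpha\beta\sigma}8,\qquad m_0=\lfloor\sigma w\rfloor.
\]
We take $w$ large in terms of $\varepsilon$ and $k$ only; in particular, $m_0\geq\sigma w/2$.

Independently of $X$, generate sets $[r]=P_0\supseteq P_1\supseteq\dots\supseteq P_u$. Each element of $P_s$ stays in $P_{s+1}$ independently, with probability $\exp(\tau_s-\tau_{s+1})$. Thus the elements of $[r]$ belong to $P_s$ independently, with probability $\exp(-\tau_s)$. Write $\bar P_s=\{0,\dots,r\}\setminus P_s$, and put
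\[
W_s=(P_0,\dots,P_s,\theta_{\bar P_s}(X)).
\]

\begin{claim}
For each $s\in\{0,\dots,u\}$ there is $m$ with $m_0\leq m\leq M^{s+1}m_0$ such that $\free_{W_s}(m)\geq c^{s+1}$ and $\cor_{W_s}(m)\leq\alpha\beta$.
\end{claim}
\begin{proof}[Proof of Claim]
By Lemma~\ref{lem:scale}, it suffices at stage $s$ to find $m$ between $m_0$ and $M^sm_0$ with $\free_{W_s}(m)\geq c^{s+1}$.

For $s=0$, apply Lemma~\ref{lem:step} with $W$ constant, $J=\{0\}$, $m=m_0$, and $B=A$. Its first hypothesis holds because $\Hh(X\mid A,X_{-A})\geq m_0N-\gamma wN\geq(1-\beta)m_0N$. Its second hypothesis follows from the block width of $D_0$. We get $\free_{W_0}(m_0)\geq c$.

Now let $m$ satisfy the claim for some $s<u$. Lemma~\ref{lem:cube} gives $B\subseteq A$ with
\begin{equation}\label{eq:cube}
\varphi=\Ex|B|\geq c^{s+1}mN,\qquad
\Hh(X\mid W_s,A,B,X_{-B})\geq(1-\beta)\varphi,\qquad
B\cap R_{\bar P_s}(X)=\emptyset.
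\end{equation}
The last property holds because $W_s$ determines the values of the variables in $R_{\bar P_s}(X)$. Let $J=P_s\setminus P_{s+1}$. Given $P_s$, this set is independent of $(X,W_s,A,B)$, so conditioning on it preserves the entropy in~(\ref{eq:cube}).

Let $L_i$ be the number of $j\in[r]$ with $i\in R_j(X)$; then $\sum_iL_i\leq kwN$. A variable $i$ can lie in $B$ only if $i\in A$ and all these $L_i$ indices lie in $P_s$. Given $X$, that event has probability $(m/w)\exp(-\tau_sL_i)$. For any real $L\geq0$, separating the variables with $L_i\leq L$ from the others gives
\[
\Ex\sum_{i\in B}L_i\leq L\varphi+kmN\exp(-\tau_sL).
\]
Each element of $P_s$ enters $J$ with probability at most $\tau_{s+1}-\tau_s$. Consequently
\[
\frac{\Ex|B\cap R_J(X)|}{\varphi}\leq(\tau_{s+1}-\tau_s)\Big(L+\frac{k\exp(-\tau_sL)}{c^{s+1}}\Big).
\]
For $s=0$, take $L=0$; the right side is $1/4$. For $s\geq1$, take $L=\ln(k/c^{s+1})/\tau_s\leq2s\ln(k/c)/\tau_s$. Since $\tau_{s+1}-\tau_s\leq\kappa\tau_s/s\leq\kappa$, the right side is at most $2\kappa\ln(k/c)+\kappa\leq1/4$. As $1/4\leq1/2-\varepsilon$, Lemma~\ref{lem:step} applies in both cases, and yields $\free_{W_{s+1}}(m)\geq c^{s+2}$.
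\end{proof}

Take $m$ as in the claim for $s=u$, so that $(K+1)m\leq w/2$. Lemma~\ref{lem:cube} again gives $B\subseteq A$ satisfying~(\ref{eq:cube}), now with $\varphi\geq\alpha mN$. Write $P=P_u$ and $\bar P=\bar P_u$.

For a given $P$, call a pair $(x,B)$ \emph{free} if $x\in T$ and $B\cap R_{\bar P}(x)=\emptyset$. Its \emph{class} consists of the free pairs $(y,B)$ with $y_{-B}=x_{-B}$. Call a free pair \emph{rich} if its class has at least $2^{7|B|/8}$ members.

\begin{claim}
There are values of $P$ and $A$, and integers $0\leq b_S\leq m$ indexed by the blocks, with sum $b$, such that the following hold. First, $|P|\leq2qr$ and $b\geq\alpha mN/4\geq96\gamma wN$. Second, the set $\Omega$ of rich pairs $(x,B)$ with $B\subseteq A$ and $|B\cap S|=b_S$ for all $S$ has size at least $2^{wN-b}$.
\end{claim}
\begin{proof}[Proof of Claim]
The random pair $(X,B)$ is free, and its class is determined by $(P,B,X_{-B})$. The logarithm of the size of this class is always at most $|B|$, and by~(\ref{eq:cube}) its expectation is at least $(1-\beta)\varphi$. Hence outcomes that are not rich contribute at most $8\beta\varphi\leq\varphi/4$ to $\Ex|B|$. Outcomes with $|B|<\alpha mN/4$ also contribute at most $\varphi/4$. So do outcomes with $|P|>2qr$, since by Chebyshev's inequality they have probability at most $1/(qr)\leq\alpha/4$.

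As $|B|\leq mN$, the remaining outcomes have probability at least $\alpha/4$. Fix $P$ and $A$ so that this is still true conditionally; $X$ remains uniform on $T$. The most likely vector $(|B\cap S|)_S$ among these outcomes gives
\[
|\Omega|\geq\frac{\alpha\,|T|}{4(w+1)^N}\geq2^{wN-2\gamma wN}
\]
for large $w$. Finally, $b\geq\alpha mN/4\geq\alpha\sigma wN/8=\gamma wN/\beta\geq96\gamma wN$.
\end{proof}

Let $\mathcal C$ be the family of sets $C$ that are disjoint from $A$ and have exactly $Kb_S$ variables in each block $S$. A \emph{triple} is a tuple $(x,B,C)$ with $(x,B)\in\Omega$, $C\in\mathcal C$, and $C\cap R_P(x)=\emptyset$. The set $R_P(x)$ has at most $2qkw$ variables in each block. If a uniform member of $\mathcal C$ is drawn one variable at a time, each draw has at least $w/2$ candidates in its block. Using $1-z\geq4^{-z}$ for $0\leq z\leq1/2$, and~(\ref{eq:balance}), we find that the number of triples is at least
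\begin{equation}\label{eq:triples}
(1-4qk)^{Kb}\,|\Omega||\mathcal C|\geq2^{-8qkKb}\,|\Omega||\mathcal C|\geq2^{-b/16}\,|\Omega||\mathcal C|.
\end{equation}
To a triple $(x,B,C)$ associate the sets
\[
U=\{y\mid(y,B,C)\text{ is a triple, }y_{-B}=x_{-B}\},\qquad
V=\{z\mid(z,B,C)\text{ is a triple, }z_{-C}=x_{-C}\}.
\]

\begin{claim}
Some triple has $|U|\geq2^{3b/4}$ and $|V|\geq2^{3Kb/4}$.
\end{claim}
\begin{proof}[Proof of Claim]
The set $\Omega$ is a union of at most $2^{-7b/8}|\Omega|$ classes, and a class together with $C$ determines $U$. So at most $2^{-b/8}|\Omega||\mathcal C|$ triples have $|U|<2^{3b/4}$.

The set $V$ is determined by $(B,C,x_{-C})$. There are at most $\binom{mN}{b}\leq(12/\alpha)^b\leq2^{(K/4-2)b}$ choices for $B$. So the number of triples with $|V|<2^{3Kb/4}$ is at most
\[
2^{(K/4-2)b}\cdot|\mathcal C|\cdot2^{wN-Kb}\cdot2^{3Kb/4}=2^{wN-2b}|\mathcal C|\leq2^{-b}|\Omega||\mathcal C|.
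\]
For large $w$ we have $b>16$, and the two counts add up to less than~(\ref{eq:triples}).
\end{proof}

Fix such a triple. For $y\in U$ and $z\in V$, consider the assignment that agrees with $y$ on $B$, with $z$ on $C$, and with $x$ elsewhere. It differs from $y$ only on $C$, which avoids $R_P(y)$, so it satisfies $D_j$ for $j\in P$. It differs from $z$ only on $B$, which avoids $R_{\bar P}(z)$, so it satisfies $D_j$ for $j\in\bar P$. Hence it lies in $T$.

Let $U_S$ and $V_S$ be the projections of $U$ to $B\cap S$ and of $V$ to $C\cap S$. We have shown that the projection of $T$ to $S$ contains a rectangle with sides of sizes $|U_S|$ and $|V_S|$. The numbers $\log|U_S|$ and $K^{-1}\log|V_S|$ both lie in $[0,b_S]$, and each of the two families has sum at least $3b/4$. Therefore
\[
\sum_S\min\{\log|U_S|,\,K^{-1}\log|V_S|\}\geq\sum_S\big(\log|U_S|+K^{-1}\log|V_S|-b_S\big)\geq b/2\geq\gamma wN.
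\]
Some block has minimum at least $\gamma w$, and the theorem follows.
\end{proof}

If the terms of $D_0$ exclude one another, it may cover almost all of each block.

\begin{corollary}\label{cor:rect}
With other values of $r$, $w_0$, and $\gamma$, Theorem~\ref{thm:rect} also holds for DNFs $D_0$ of block width at most $(1-\varepsilon)w$ whose distinct terms are pairwise inconsistent.
\end{corollary}
\begin{proof}
Take $r$ and $\gamma'$ from Theorem~\ref{thm:rect} for the parameters $1/4$ and $k/\varepsilon$, and let $\gamma=\varepsilon\gamma'$. The terms of $D_0$ define disjoint subcubes covering $T$, so $T$ has relative density at least $2^{-\gamma wN}$ in one of them. Fix further variables, without decreasing this density, until exactly $w'=\lceil\varepsilon w\rceil$ variables remain in each block. The density is at least $2^{-\gamma'w'N}$, and the restrictions of $D_1,\dots,D_r$ have block width at most $(k/\varepsilon)w'/r$. Apply Theorem~\ref{thm:rect} to these restrictions, with the empty term in place of $D_0$. The resulting sides have size at least $2^{\gamma'w'}\geq2^{\gamma w}$.
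\end{proof}

\subsection{Expander Formulas}\label{sect:expander}

We now define the hard formulas and prove Result~2. As in Tanner's codes~\cite{T81}, one local constraint is repeated throughout a graph.

\begin{lemma}\label{lem:gadget}
For every $w\geq2$ there is a function $g\colon\{0,1\}^w\to\{0,1\}$ that is not constant on any rectangle with both sides of size at least $2w$.
\end{lemma}
\begin{proof}
There are at most $2^w\cdot2^{2w^2}$ rectangles with both sides of size exactly $2w$. A uniformly random function is constant on a given one with probability $2^{1-4w^2}$. The product is less than $1$.
\end{proof}

For every $\zeta>0$ there are arbitrarily large integers $a$ with the following property: for infinitely many $N$, there is an $a$-regular multigraph on $N$ vertices whose normalized adjacency matrix has all eigenvalues but one in $[-\zeta,\zeta]$. Powers of a fixed family of expanders will do~\cite{HLW06}.

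Given such a graph and $d\geq2$, let $w=a^{d-1}$. Introduce a \emph{walk variable} for each of the $wN$ walks with $d-1$ edges. For $l\in[d]$ and a vertex $v$, the \emph{block} $S_{l,v}$ consists of the $w$ walks whose $l$th vertex is $v$. For each $l$, these $N$ blocks partition the walk variables; we call them \emph{layer} $l$. Suppose that at most $\mu N$ blocks are selected in each of two layers $l\neq l'$. By the expander mixing lemma~\cite{HLW06}, applied to the $|l-l'|$th power of the graph,
\begin{equation}\label{eq:mixing}
\text{at most $(\mu^2+\zeta\mu)\,wN$ variables lie in a selected block of both layers.}
\end{equation}

Order each block $S$ arbitrarily, and give it a new \emph{output variable} $y_S$. With $g$ as in Lemma~\ref{lem:gadget}, express the condition $y_S=g(x_S)$ by $2^w$ clauses, each on all the variables of $S\cup\{y_S\}$. Let $F_l$ contain these clauses for the blocks of layer $l$. Listing the sets $S\cup\{y_S\}$ one after another shows that $F_l$ is variable convex. The \emph{expander formula} is $F=F_1\cup\dots\cup F_d$. It has
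\[
n=(w+d)N\text{ variables}\qquad\text{and}\qquad\size(F)=d\,2^w(w+1)N.
\]
Each clause has $w+1$ variables, and each variable occurs in at most $d2^w$ clauses. Every assignment of the walk variables extends to exactly one model.

\begin{theorem}\label{thm:main}
For every integer $d\geq2$ and every $0<\varepsilon\leq1/2$, there are a constant $\eta>0$ and an infinite class $\mathcal F$ of CNFs of bounded degree, each a union of $d$ variable convex CNFs, such that for all $F\in\mathcal F$ with $n$ variables:
\begin{itemize}
\item every nondeterministic program of length $(d/2-\varepsilon)n$ for $F$ has size at least $2^{\eta\,\size(F)}$;
\item every deterministic program of length $(d-\varepsilon)n$ for $F$ has size at least $2^{\eta\,\size(F)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\rho=1/2$ in the nondeterministic case and $\rho=1$ in the deterministic case. Put $\delta=\varepsilon/(8d)$ and $k=2d/\delta+1$. Take $r,w_0,\gamma$ for the parameters $\delta$ and $k$ from Theorem~\ref{thm:rect} if $\rho=1/2$, and from Corollary~\ref{cor:rect} if $\rho=1$. Let
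\[
t=\lceil d^3r^2/\delta\rceil,\qquad 0<\zeta\leq\delta/(d^2r).
\]
Then choose the degree $a$ so large that $w=a^{d-1}$ satisfies $w\geq\max\{w_0,\,2d^2/\varepsilon,\,2t/\varepsilon\}$, $2^{\gamma w}\geq2w$, and
\begin{equation}\label{eq:w}
\xi:=d+t+td\log(w+1)\leq\frac{\gamma\delta w}{(r+1)^t}.
\end{equation}
One choice of $\zeta$ and $a$ serves both values of $\rho$. Let $\mathcal F$ be the resulting class of expander formulas. We show that a program $\Pi$ as in the statement has more than $2^N$ nodes, which gives the theorem with $\eta=1/(d2^w(w+1))$. Suppose that $|\Pi|\leq2^N$.

The length $\ell=(\rho d-\varepsilon)n$ satisfies
\[
\ell\leq(\rho d-\varepsilon)wN+d^2N\leq(\rho-4\delta)\,dwN,
\]
and $\lceil\ell/t\rceil\leq dwN/t$. For each assignment $x$ of the walk variables, fix an accepting path with at most $\ell$ labelled edges for the model extending $x$. Cut it into $t$ consecutive \emph{segments}, possibly empty, each with at most $dwN/t$ labelled edges. Let $\nu_j(S)$ be the number of variables of block $S$ read by segment $j$.

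The \emph{profile} of $x$ consists of the values of the output variables, the $t-1$ nodes at which the path is cut, and all numbers $\nu_j(S)$. There are at most $2^{dN}|\Pi|^{t-1}(w+1)^{tdN}\leq2^{\xi N}$ profiles. Fix a profile shared by a set $T_0$ of at least $2^{wN-\xi N}$ assignments. Call segment $j$ \emph{heavy} for $S$ if $\nu_j(S)>w/r$, and let $\nu^*(S)$ be the sum of $\nu_j(S)$ over the segments heavy for $S$.

\begin{claim}
The average of $\nu^*(S)$ over all $dN$ blocks is at most $(\rho-3\delta)w$.
\end{claim}
\begin{proof}[Proof of Claim]
Consider the path of some $x\in T_0$, and let $\ell_j$ be the number of labelled edges in segment $j$. This segment is heavy for at most $(dr/t)N$ blocks of each layer. Suppose that it reads a variable lying in $z$ blocks for which it is heavy. This variable contributes $z\leq1+\binom z2$ to $\sum_S\nu^*(S)$ on behalf of segment $j$. By~(\ref{eq:mixing}), the total contribution of the segment is at most
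\[
\ell_j+\binom d2\Big(\frac{d^2r^2}{t^2}+\frac{\zeta dr}t\Big)wN.
\]
Summing over $j$ and using the choice of $t$ and $\zeta$, we get
\[
\sum_S\nu^*(S)\leq\ell+\frac{d^2}2\Big(\frac{d^2r^2}t+\zeta dr\Big)wN\leq\ell+\delta dwN\leq(\rho-3\delta)\,dwN.\qedhere
\]
\end{proof}

\begin{claim}
There are a set $\mathcal S$ of at least $\delta N/(r+1)^t$ blocks of one layer and a map $\pi\colon[t]\to\{0,\dots,r\}$ such that, for all $S\in\mathcal S$ and $i\in[r]$,
\[
\sum_{j:\,\pi(j)=0}\nu_j(S)\leq(\rho-\delta)w
\qquad\text{and}\qquad
\sum_{j:\,\pi(j)=i}\nu_j(S)\leq kw/r.
\]
\end{claim}
\begin{proof}[Proof of Claim]
By the previous claim and Markov's inequality, at least a $2\delta$ fraction of the blocks have $\nu^*(S)\leq(\rho-\delta)w$. The average of $\sum_j\nu_j(S)$ is at most $\ell/N\leq dw$, so this sum exceeds $2dw/\delta$ for at most a $\delta/2$ fraction of the blocks. Hence some layer has at least $\delta N$ blocks that satisfy both bounds.

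For such a block $S$, send its heavy segments to $0$. Distribute the other segments among $1,\dots,r$, one at a time, always choosing a group whose current total of $\nu_j(S)$ is smallest. Each group ends with total at most $2dw/(\delta r)+w/r=kw/r$. There are $(r+1)^t$ possible maps, and we take the most frequent one.
\end{proof}

Let $N'=|\mathcal S|$. Fix the walk variables outside the blocks of $\mathcal S$ to their most frequent joint value in $T_0$, and let $T_1$ consist of the members of $T_0$ with that value. By~(\ref{eq:w}),
\[
|T_1|\geq2^{wN'-\xi N}\geq2^{(1-\gamma)wN'}.
\]
For $x\in T_1$ and $i\in\{0,\dots,r\}$, form a term from the literals on variables of $\bigcup\mathcal S$ that occur in the segments $j\in\pi^{-1}(i)$ of the path of $x$. Let $D_i$ be the disjunction of the distinct terms obtained as $x$ ranges over $T_1$. By the second claim, $D_0$ has block width at most $(\rho-\delta)w$, and each other $D_i$ has block width at most $kw/r$. Their set $T$ of common models has size at least $|T_1|$.

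If $\Pi$ is deterministic, distinct terms of $D_0$ are inconsistent. Indeed, they come from assignments in $T_1$ whose $j$th segments differ for some $j\in\pi^{-1}(0)$. These two segments have the same endpoints in an acyclic graph, so they leave some node along opposite literals. The variable of these literals lies in $\bigcup\mathcal S$, because all other variables are fixed.

Thus Theorem~\ref{thm:rect} or Corollary~\ref{cor:rect} applies. The projection of $T$ to some $S\in\mathcal S$ contains a rectangle with both sides of size at least $2^{\gamma w}\geq2w$.

On the other hand, take any member of $T$, and extend it by the fixed values of the other walk variables and of the output variables. For each $i$, it satisfies a term of $D_i$, and hence all labels of the segments from which that term was formed. All chosen paths are cut at the same nodes, so these segments concatenate to an accepting path. The extension is therefore a model of $F$. It follows that $g$ equals the fixed value of $y_S$ on the entire projection of $T$ to $S$, contradicting Lemma~\ref{lem:gadget}.
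\end{proof}

\subsection{Hierarchies}\label{sect:hier}

It remains to combine the upper and lower bounds. In this subsection, a class of CNFs is \emph{easy} for a kind of program if its members $F$ have such programs of size polynomial in $\size(F)$. It is \emph{hard} if it is infinite and its members require size $2^{\Omega(\size(F))}$.

\begin{corollary}\label{cor:reads}
Fix an integer $k\geq1$.
\begin{itemize}
\item Some class of CNFs of bounded degree is easy for deterministic syntactic read-$(k+1)$ programs, and hard for deterministic semantic read-$k$ programs.
\item Some class of CNFs of bounded degree is easy for deterministic syntactic read-$(2k+1)$ programs and for nondeterministic semantic read-$(k+1)$ programs, and hard for nondeterministic semantic read-$k$ programs.
\end{itemize}
\end{corollary}
\begin{proof}
A semantic read-$k$ program has length $kn$. Apply Theorem~\ref{thm:main} with $\varepsilon=1/2$, and Corollary~\ref{cor:upper}, taking $d=k+1$ for the first item and $d=2k+1$ for the second.
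\end{proof}

By Theorem~\ref{thm:halving}, the number $2k+1$ in the second item cannot be replaced by $2k$.

\begin{corollary}\label{cor:length}
Fix reals $1\leq\mu<\lambda$, and fix either the deterministic or the nondeterministic model. In that model, some class of CNFs of bounded degree is easy for programs of length $\lambda n$ and hard for programs of length $\mu n$, where $n$ is the number of variables.
\end{corollary}
\begin{proof}
Let $\rho=1$ in the deterministic model and $\rho=1/2$ in the nondeterministic model. Choose $d\geq2$ with $\rho d\geq\lambda$, and take $\mathcal F$ from Theorem~\ref{thm:main} with $\varepsilon=\min\{1,\lambda-\mu\}/2$. To a formula $F\in\mathcal F$ with $n'$ variables, add positive unit clauses on $p=\lceil(\rho d-\lambda)n'/(\lambda-1)\rceil$ new variables. The new formula has $n=n'+p$ variables and size $O(\size(F))$. By Corollary~\ref{cor:upper}, it has a program of polynomial size and length $\rho dn'+p\leq\lambda n$.

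Now consider a program of length $\mu n$ for it. Every accepting path reads all $p$ new variables, since otherwise the program would accept an input violating a unit clause. Substituting $1$ for these variables gives a program for $F$, in the same model and of no greater size. Its length is at most
\[
\mu n-p\leq\mu n'+(\lambda-1)p\leq(\rho d-\lambda+\mu)n'+\lambda\leq(\rho d-\varepsilon)n'
\]
for large $n'$, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion}\label{sect:conclusion}

For a union of a fixed number $d\geq2$ of variable convex CNFs, running the $d$ OBDDs in succession has asymptotically optimal worst-case length among deterministic programs of subexponential size. Nondeterminism lowers this length by a factor of exactly two.

Our formulas have bounded degree, but their clause width is a very large constant depending on $d$ and $\varepsilon$. The formulas of Bova and Slivovsky are monotone $2$-CNFs, and we do not know the thresholds for those. The obstacle is that Theorem~\ref{thm:rect} needs a set of models of nearly full entropy, which the vertex covers of an expander do not provide.

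The halving of reads relies on the syntactic restriction, which makes the number of reads of each variable predictable. We leave open whether every small deterministic program of linear length admits a comparable nondeterministic speedup. We also leave open the threshold for randomized programs with two-sided error.

\end{document}
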